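# The Optimal Number of Trees for the Isolation Random Forest Method on Arbitrary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many trees the Isolation Random Forest method (IRF) needs. For every finite data set in $\mathbb R^d$, a forest of $O(d/\varepsilon^2)$ fully grown isolation trees estimates the expected heights of all the points simultaneously, with relative error $\varepsilon$. This number depends neither on the size nor on the geometry of the data, and it is optimal. The variance of every height is at most $109\,d$ times its mean. For fixed $d$ and $\varepsilon$, all $N$ anomaly scores can be approximated in worst-case time $O(N\log N)$. We also solve the problem for forests with isotropic oblique hyperplanes. There the optimal number of trees has order $d^{3/2}/\varepsilon+\sqrt d/\varepsilon^2$, up to a power of $\log d$ in the second term.

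## 1. Introduction

The IRF method of Liu, Ting and Zhou [10] is among the most widely used tools for anomaly detection. It splits the data recursively at random and reports the points that are isolated early. The expected height of a point is not computed exactly, but estimated by an average over $K$ trees. The customary value $K=100$ comes from experiments, and the stability of the resulting output has been examined empirically in [2]. Since anomalies are read off the extremes of the ranking, the estimates should be accurate for all $N$ points at once.

Morales, Ramírez and Ramos [11] raised the problem of choosing $K$ on mathematical grounds. On the line they used the weighted search trees of [16] to prove that the variance of a height is at most its mean. From a numerical fit for equidistant points they proposed taking $K$ of order $\log N$. Their argument rests on an independence property of one-dimensional trees, and for $d\ge2$ the variance bound behind their complexity estimate remains a hypothesis. They also list oblique hyperplanes as an open direction. Later work treats the infinite forest [13], or fluctuations caused by sampling the data on the line [7]. For a fixed data set in any dimension, the bound we know of is the Hoeffding estimate of [19], whose sub-Gaussian variance factor is of order $N^2$.

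Here we settle the question with no assumption on the data. Consider the least $K$ for which, on every finite subset of $\mathbb R^d$, all the heights are estimated with relative error $\varepsilon$ with probability at least $1/2$. It is not evident that this number is finite. With $\ell=\log(2d)$ and $\varepsilon$ below an absolute constant, we prove for axis-parallel and oblique trees respectively that

$$c\,\frac d{\varepsilon^2}\le K_{\rm axis}(d,\varepsilon)\le C\,\frac d{\varepsilon^2},\tag{1}$$

$$c\Big(\frac{d^{3/2}}{\varepsilon}+\frac{\sqrt d}{\ell^{16}\varepsilon^2}\Big)\le K_{\rm obl}(d,\varepsilon)\le C\Big(\frac{d^{3/2}}{\varepsilon}+\frac{\sqrt d\,\ell^{7}}{\varepsilon^2}\Big).\tag{2}$$

The size of the data disappears for the following reason. By Kraft's inequality, at most $2^h$ points have expected height below $h$. We show that a point of expected height $h$ is misjudged with probability exponentially small in $Kh$, so the errors are summable.

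For the second fact we use the martingale framework of Aldous [1] for monotone hitting times. Its basic lemma requires a bound on the progress made in one step. No such bound holds here, since a single cut can save arbitrarily many later cuts. Most of our work goes into controlling the distribution of this saving.

The rest of this section fixes the definitions. Section 2 reduces the problem to an estimate on one cut. Sections 3 and 4 prove that estimate for the two kinds of trees, which gives the upper bounds (Theorems 5 and 14). Section 5 proves the lower bounds (Theorems 17 and 19), and Section 6 collects the conclusions.

### 1.1. Preliminaries

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $[n]=\{1,\dots,n\}$ and $\#A$ for the cardinal of $A$. The canonical basis of $\mathbb R^d$ is $e_1,\dots,e_d$. For a finite set $A\subset\mathbb R^d$ and a vector $g$, put
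$$I_A(g)=\big[\min_{y\in A}g\cdot y,\ \max_{y\in A}g\cdot y\big],\qquad R_A(g)=|I_A(g)|.$$

**Definition 1 (Isolation trees).** Let $\#A\ge 2$. A *random cut* $\chi=(g,u)$ of $A$ consists of a direction $g$ and a threshold $u$ uniform in $I_A(g)$. The direction follows one of two rules.

- (i) *Axis-parallel* [10, 11]: $g$ is uniform among the vectors $e_j$ with $R_A(e_j)>0$.
- (ii) *Oblique* [9]: $g$ is a standard Gaussian vector.

The cut splits $A$ into $\{g\cdot y<u\}$ and $\{g\cdot y\ge u\}$. An *isolation tree* on $S$ is obtained by cutting $S$, and then each part independently, until only singletons remain.

Rule (ii) is the variant of the extended isolation forest [6] that has no empty branches. Repeated coordinate values are allowed throughout.

**Definition 2 (Accuracy).** Let $\#S=N\ge2$. For $x\in S$, let $H_x$ be the height of $x$, that is, the depth of the leaf $\{x\}$. Let $h_x=\mathbb EH_x$, and let $\bar H_x$ be the average of $H_x$ over $K$ independent trees. The forest is *$\varepsilon$-accurate* if
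$$|\bar H_x-h_x|\le\varepsilon h_x\qquad\text{for all }x\in S.$$
For each rule, $K_{\rm axis}(d,\varepsilon)$ or $K_{\rm obl}(d,\varepsilon)$ is the least $K$ for which this event has probability at least $1/2$ for every finite $S\subset\mathbb R^d$. We write $K_{\rm axis}(d,\varepsilon,N)$ when only sets of at most $N$ points are considered.

**Remark 1.** The anomaly score of [10] is $2^{-h_x/a}$ for a normalizing constant $a>0$. If $\varepsilon\le1/2$, an $\varepsilon$-accurate forest gives every score with additive error at most $\varepsilon$, whatever $a$ is. It also ranks correctly every pair with $h_y/h_x>(1+\varepsilon)/(1-\varepsilon)$.

Additive accuracy in the heights themselves cannot be had with boundedly many trees. For $S=\{0,1,2,4,\dots,2^{N-2}\}$, the variable $H_0-1$ is binomial with variance $(N-2)/4$. This example also shows that equidistant points do not maximize the variance, contrary to the premise of the rule proposed in [11].

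## 2. The General Setting

This section applies to both rules. When studying one point we translate it to the origin, and the sets $A,B,T$ are finite and contain $0$.

For any cut $\chi$, let $A^\chi$ be the part of $A$ on the same side as $0$. The nodes containing $0$ form a Markov chain $A=A_0\supset A_1\supset\cdots$. It is absorbed in $\{0\}$ at a time $H=H(A)<\#A$. Put $h(A)=\mathbb EH(A)$.

**Lemma 1 (Monotonicity).** *If $A\subset B$, then $\mathbb P(H(A)>k)\le\mathbb P(H(B)>k)$ for all $k\ge0$.*

*Proof.* Write $q_k(A)=\mathbb P(H(A)>k)$ and use induction on $k$. The cases $k=0$ and $A=\{0\}$ are clear.

Draw a random cut $\chi=(g,u)$ of $B$. If $R_A(g)=0$, then $A\subset B^\chi$. Conditionally on the opposite event, whose probability we call $\alpha$, the direction $g$ has the law prescribed for $A$. On that event put $u'=u$ if $u\in I_A(g)$, and otherwise draw $u'$ uniformly in $I_A(g)$. Then $\chi'=(g,u')$ is a random cut of $A$, and $A^{\chi'}\subset B^\chi$ in both cases. Hence
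$$q_k(B)=\mathbb E\,q_{k-1}(B^\chi)\ge(1-\alpha)q_{k-1}(A)+\alpha\,\mathbb E\,q_{k-1}(A^{\chi'})\ge q_k(A).\qquad\square$$

**Definition 3.** The *gain* of a cut $\chi$ is $\Gamma_A(\chi)=h(A)-h(A^\chi)\ge0$. We write $\Gamma_A$ for the gain of a random cut of $A$, and $v(A)=\mathbb E\Gamma_A^2$.

We have $\mathbb E\Gamma_A=1$ whenever $\#A\ge2$, so $h(A_t)+t\wedge H$ is a martingale. As in [1], optional stopping and orthogonality of the increments give, for every stopping time $\tau\le H$,
$$\mathbb E[h(A)-h(A_\tau)]=\mathbb E\tau,\qquad \operatorname{Var}H=\mathbb E\sum_{t<H}\big(v(A_t)-1\big).\tag{3}$$
Stopping times may refer to any filtration in which the chain is Markov. Lemma 1 also gives
$$\Gamma_A(\chi)\le\Gamma_{A'}(\chi)+h(A)-h(A')\qquad\text{for }A'\subset A.\tag{4}$$

**Hypothesis 1.** The numbers $1\le V\le L$ satisfy $\mathbb E\big[\Gamma_A^2e^{\Gamma_A/L}\big]\le V$ for every $A\subset\mathbb R^d$ with $\#A\ge2$.

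We will prove this hypothesis for both rules.

**Lemma 2.** *Let $\bar H$ be the average of $K$ independent copies of $H(A)$, where $\#A\geq 2$, and let $h=h(A)$.*

- *(i) For $0<\varepsilon\le1$, $\ \mathbb P(|\bar H-h|>\varepsilon h)\le2e^{-cK\varepsilon^2}$.*
- *(ii) Under Hypothesis 1, $\operatorname{Var}H\le Vh$, and for all $\varepsilon>0$,*
$$\mathbb P(|\bar H-h|>\varepsilon h)\le2\exp\Big(-\frac{Kh}4\min\Big\{\frac{\varepsilon^2}V,\frac\varepsilon L\Big\}\Big).$$

*Proof.* (i) Lemma 1 and the Markov property give $\mathbb P(H>j+k)\le\mathbb P(H>j)\,\mathbb P(H>k)$, a familiar feature of monotone chains (see [3]). With Markov's inequality this yields $\mathbb P(H>j\lfloor2h\rfloor)\le2^{-j}$. Bernstein's inequality for the subexponential variable $H/h$ proves (i).

(ii) The variance bound follows from (3). For every real $\theta\le1/L$, Taylor's formula gives $\mathbb Ee^{\theta\Gamma_A}\le\exp(\theta+\theta^2V/2)$. Thus
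$$\exp\big(\theta[h-h(A_t)]-(\theta+\theta^2V/2)(t\wedge H)\big)$$
is a supermartingale, and so
$$\mathbb E\exp\big(-(\theta+\theta^2V/2)H\big)\le e^{-\theta h}.$$
Apply Chernoff's bound, with $\theta=\min\{\varepsilon/V,1/L\}$ for the lower tail and $\theta=-\min\{\varepsilon,1\}/(2V)$ for the upper tail. Each tail is at most $\exp(-Kh|\theta|\varepsilon/2)$. $\square$

**Theorem 3.** *Assume Hypothesis 1 and let $\varepsilon,\beta\in(0,1)$. On every set of $N$ points, the forest is $\varepsilon$-accurate with probability at least $1-\beta$ provided that*
$$K\ge C\min\Big\{\frac V{\varepsilon^2}+\frac L\varepsilon,\ \frac{\log N}{\varepsilon^2}\Big\}+C\,\frac{\log(2/\beta)}{\varepsilon^2}.$$

*Proof.* Every isolation tree satisfies Kraft's identity $\sum_x2^{-H_x}=1$. By Jensen's inequality, $\sum_x2^{-h_x}\le1$. Put $a=\frac K8\min\{\varepsilon^2/V,\varepsilon/L\}$. Taking the geometric mean of the two bounds in Lemma 2, we see that the forest fails with probability at most
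$$2e^{-cK\varepsilon^2}\sum_{x\in S}e^{-ah_x}.$$
The sum is always at most $N$, and it is at most $1$ once $a\ge\log2$. $\square$

## 3. The Axis-Parallel Setting

### 3.1. Variance and Confidence Intervals

A cut with a large gain keeps most of that gain during the next few steps. Meanwhile the ranges shrink, so the cut becomes more likely. Since the mean gain always equals one, such cuts must have been rare at the start. The persistence of gains, in the form (4), is also used in [1, Section 3].

**Lemma 4.** *For the axis-parallel rule, $\mathbb E(\Gamma_A-\lambda)_+\le11\,e^{-\lambda/(16d)}$ for all $\lambda\ge0$.*

*Proof.* Let $d_A$ be the number of non-constant coordinates of $A$. For such a coordinate $j$ and $u\in I_A(e_j)$, the cut $\chi=(e_j,u)$ has density $\rho_A(\chi)=1/(d_AR_A(e_j))$. Put $\rho_A=0$ elsewhere.

A non-constant coordinate is chosen with probability at least $1/d$. The longer piece of a uniformly cut interval has mean relative length $3/4$. Therefore, for every integer $m\ge0$,
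$$\mathbb ER_{A_m}(e_j)\le e^{-m/(4d)}R_A(e_j).$$
By (3), the nonnegative variable $h(A)-h(A_m)$ has mean at most $m$. Put $\eta=4e^{-m/(4d)}$. For each $j$, Markov's inequality shows that with probability at least $1/2$,
$$R_{A_m}(e_j)\le\eta R_A(e_j)\qquad\text{and}\qquad h(A)-h(A_m)\le4m.$$

Fix $\chi=(e_j,u)$ with $\Gamma_A(\chi)>4m$. On the above event, (4) gives $\Gamma_{A_m}(\chi)\ge\Gamma_A(\chi)-4m>0$. In particular $\chi$ still splits $A_m$, so $\rho_{A_m}(\chi)\ge\rho_A(\chi)/\eta$. Summing over $j$ and integrating over $u$,
$$1\ge\mathbb E\int\rho_{A_m}\Gamma_{A_m}\ge\frac1{2\eta}\int\rho_A\,(\Gamma_A-4m)_+.$$
Take $m=\lfloor\lambda/4\rfloor$ and note that $8e^{1/4}<11$. $\square$

**Theorem 5.** *For the axis-parallel rule and every set $S\subset\mathbb R^d$ of $N\ge2$ points,*
$$\operatorname{Var}H_x\le109\,d\,h_x\qquad\text{for all }x\in S.$$
*For $\varepsilon,\beta\in(0,1)$, the forest is $\varepsilon$-accurate with probability at least $1-\beta$ whenever*
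$$K\ge C\varepsilon^{-2}\big(\min\{d,\log N\}+\log(2/\beta)\big).$$

*Proof.* For smooth convex $f$ with $f(0)=f'(0)=0$,
$$\mathbb Ef(\Gamma_A)=\int_0^\infty f''(\lambda)\,\mathbb E(\Gamma_A-\lambda)_+\,d\lambda.$$
The expectation under the integral is at most $\min\{1,11e^{-\lambda/(16d)}\}$. The choice $f(\lambda)=\lambda^2$ gives $v(A)\le32(1+\log11)d\le109d$, and (3) gives the variance bound. The choice $f(\lambda)=\lambda^2e^{\lambda/(32d)}$ gives Hypothesis 1 with $V=L=Cd$. Now apply Theorem 3. $\square$

### 3.2. Computational Complexity

Heights can be of order $N$, so the plain recursion may need quadratic time. This is avoided by the list technique of Callahan and Kosaraju [4]. We count arithmetic operations and uniform draws at unit cost.

**Corollary 6.** *For every set of $N$ points in $\mathbb R^d$, all the numbers $h_x$ can be computed with relative error $\varepsilon$, with probability at least $1-\beta$, in time*
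$$O\big(\varepsilon^{-2}(d+\log(2/\beta))\,d\,N\log N\big).$$

*Proof.* By Theorem 5 it suffices to sample one tree in time $O(dN\log N)$. Represent a node of $n$ points by $d$ sorted, doubly linked and cross-referenced lists, and save a copy of them.

A cut is drawn in time $O(d)$. Scanning the chosen list from both ends finds the smaller side in time proportional to its size. Delete that side from all the lists, and go on cutting the larger side until at most $n/2$ points remain.

This costs $O(dn)$ in total and leaves pieces of size at most $n/2$. One pass through the saved copy produces their sorted lists. Recursion on the pieces has $O(\log N)$ levels, each of cost $O(dN)$. $\square$

## 4. The Oblique Setting

In this section $g$ is a standard Gaussian vector. Define the radius and the width
$$r(A)=\max_{y\in A}|y|,\qquad W(A)=\mathbb ER_A(g).$$
The function $R_A$ is $2r(A)$-Lipschitz. Moreover $r(A)\le1.3\,W(A)$ and $W(A)\le2\sqrt d\,r(A)$. Fix
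$$\delta=(2d)^{-40},\qquad n=\lceil2\log(1/\delta)\rceil\le C\ell.$$

Gaussian concentration [8] states that each tail of a $\Lambda$-Lipschitz function $f(g)$, at distance $t$ from its mean, is at most $e^{-t^2/2\Lambda^2}$. In particular,
$$\mathbb P(f>\mathbb Ef+\Lambda\sqrt n)\le\delta,\qquad \mathbb P(f\le a)\ge\delta\ \Longrightarrow\ \mathbb Ef\le a+\Lambda\sqrt n.\tag{5}$$

### 4.1. The Speed of the Chain

The thresholds depend on the whole past of the chain. The first lemma extracts independent constraints from them.

**Lemma 7.** *Let $0<s\le R$ and $m\ge1$. The chain from $A$ can be realized together with independent standard Gaussian vectors $g_1,\dots,g_m$ and a stopping time $\tau\le H$ such that $\mathbb E\tau\le2mR/s$ and*
$$R_A(g_i)\le R\ \Longrightarrow\ g_i\cdot y\le s\quad\text{for all }y\in A_\tau.$$

*Proof.* At each step, including those after absorption, draw the direction $g$ and an independent variable $z$ uniform in $[-R,R]$. Let $I$ be the projected range of the current set. If $R_A(g)\le R$, then $I\subset[-R,R]$, and we use $z$ as the threshold when $z\in I$. In all other cases we draw the threshold afresh in $I$. The threshold is then uniform in $I$, as required.

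Mark the steps with $z\in(0,s]$. Marks occur independently of the directions, with probability $s/(2R)$. After a marked step with $R_A(g)\le R$, all the survivors satisfy $g\cdot y\le z$, because $z$ either was the threshold or lay to the right of $I$.

Let $g_i$ be the direction of the $i$-th marked step, and let $\tau$ be the minimum of $H$ and the time of the $m$-th mark. $\square$

The next lemma is in the spirit of the tessellation estimates of [14].

**Lemma 8.** *Let $\rho>0$.*

- *(i) Let $D\subset A$ be nonempty, with $|y|\ge\rho$ on $D$, and let $\omega=\mathbb E\max_{y\in D}g\cdot y/|y|$. The expected time until $A_t\cap D=\emptyset$ is at most $C(1+\omega)^2W(A)/\rho$.*
- *(ii) The expected time until $r(A_t)\le\rho$ is at most $C(W(A)/\rho)^3$. In particular, the radius is halved in expected time at most $Cd^{3/2}$.*

*Proof.* (i) Apply Lemma 7 with $R=20W(A)$ and $s=\rho/2$. Let $\varphi(t)=\min\{(t-\frac12)_+,\frac12\}$. On $Z=\{y/|y|:y\in D\}\cup\{0\}$ define
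$$f(z)=\sum_{i=1}^m\mathbf 1\{R_A(g_i)\le R\}\,\varphi(g_i\cdot z).$$
If $y\in D\cap A_\tau$, then $f(y/|y|)=0$. For a unit vector $z$ we have $\mathbb P(g\cdot z\ge1)>0.15$, while $\mathbb P(R_A(g)>R)\le0.05$. Hence $\mathbb Ef(z)\ge m/20$.

Let $\epsilon_i$ be independent random signs. The contraction principle [8, Theorem 4.12] says that applying 1-Lipschitz maps vanishing at zero to the coordinates does not increase the expected supremum of a Rademacher sum. Together with symmetrization it gives
$$\mathbb E\max_{z\in Z}\big(\mathbb Ef(z)-f(z)\big)\le2\,\mathbb E\max_{z\in Z}\sum_i\epsilon_i\,g_i\cdot z\le2\sqrt m\,(1+\omega).$$
The maximum on the left is nonnegative. Take $m=\lceil6400(1+\omega)^2\rceil$. By Markov's inequality, $D\cap A_\tau=\emptyset$ with probability at least $1/2$.

The same holds, with the same $R,s,m$, for the chain started at any subset of $A$. Repeating after each failure bounds the expected time by $4mR/s$.

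(ii) Take $D=\{y\in A:|y|>\rho\}$, which we may assume nonempty. Then $\omega\le W(A)/(2\rho)$ and $\rho\le1.3\,W(A)$, so (i) gives the claim. $\square$

For a cut $\chi=(g,u)$, let $\xi=|u|/|g|$ be the distance from its hyperplane to the origin.

**Lemma 9.** *A random cut of $A$ satisfies $\mathbb P(\xi\le\eta\,r(A))\le C\sqrt{d\eta}$ for all $\eta>0$. For $L=Cd^{3/2}$ with $C$ large, and for every event $F$,*
$$\mathbb E\big[\Gamma_A^4e^{2\Gamma_A/L}\big]\le Cd^7,\qquad\mathbb E[\Gamma_A\mathbf 1_F]\le Cd^2\sqrt{\mathbb P(F)}.\tag{6}$$

*Proof.* Write $r=r(A)$ and $\theta=g/|g|$, and take $y\in A$ with $|y|=r$. The event $|\theta\cdot y|\le\sqrt\eta\,r$ has probability at most $C\sqrt{d\eta}$. Outside it $R_A(\theta)\ge\sqrt\eta\,r$, so $\xi\le\eta r$ has conditional probability at most $2\sqrt\eta$.

Once $r(A_t)<\xi$, we have $A_t\subset A^\chi$. Lemma 1, (3) and Lemma 8(ii) therefore give $\Gamma_A(\chi)\le Cd^{3/2}(1+\log(r/\xi))$. Hence
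$$\mathbb P(\Gamma_A>\lambda)\le C\sqrt d\,\exp(-c\lambda/d^{3/2}).$$
This implies the first bound in (6). The second follows by Cauchy–Schwarz. $\square$

For a thin set, $R_A(g)$ can be far below its mean, so we also measure size by a low quantile. Define $b(A)$ by $\mathbb P(R_A(g)\le b(A))=\delta$, with $b(\{0\})=0$. This quantity is monotone in $A$. Since $R_A(g)\ge|g\cdot y|$ for $y\in A$, and by Markov's inequality,
$$\delta\,r(A)\le b(A)\le2W(A).\tag{7}$$

**Lemma 10.** *The expected time until $W(A_t)\le2b(A)$ is at most $C\ell^{5/2}$.*

*Proof.* Put $b=b(A)$. By (5), every $B\subset A$ satisfies $W(B)\le b+2\sqrt n\,r(B)$.

From a state of width $w>2b$, wait until the radius is at most $w/(8\sqrt n)$. By Lemma 8(ii) this takes expected time at most $Cn^{3/2}$. The new width is at most $b+w/4\le3w/4$. Since $W(A)\le2\sqrt d\,b/\delta$, at most $C\ell$ such rounds are needed. $\square$

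### 4.2. The Gain of an Oblique Cut

Lemma 9 allows gains of order $d^{3/2}$. We now show that gains much larger than $\sqrt d$ are very rare. The first step is that almost no direction is much better than the average. For $\#T\ge2$ let
$$\gamma_T(g)=\frac1{R_T(g)}\int_{I_T(g)}\Gamma_T(g,u)\,du,\qquad\text{so that }\ \mathbb E\gamma_T(g)=1.$$
The proof replaces a rare good cut by a few ordinary ones. Replacement arguments of this kind are used for sharp thresholds in [5, 18].

**Lemma 11.** *There is an absolute constant $C_1$ such that $\mathbb E(\gamma_T(g)-C_1\ell^4)_+\le Cd^{-17}$.*

*Proof.* Put $b=b(T)$. By Lemma 10 and (3), some $B\subset T$ satisfies $W(B)\le2b$ and $h(T)-h(B)\le C\ell^{5/2}$. Let $R=8\sqrt n\,b$. By (5), $\mathbb P(R_B(g)>R)\le\delta$. We claim that
$$\mathbb P\big(\Gamma_B(g,u)>Cn^3b/u\big)\le\delta\qquad\text{for each fixed }u\in(0,R].\tag{8}$$

Suppose that $E=\{g:\Gamma_B(g,u)>\lambda\}$ has Gaussian measure $p>\delta$. Apply Lemma 7 to $B$, with $s=u/(2\sqrt n)$ and $n^2$ vectors $g_{ij}$, $i,j\in[n]$. For $\pi\in[n]^n$ put
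$$g_\pi=n^{-1/2}\sum_{i=1}^n g_{i\pi(i)}.$$

By hypercontractivity [12], two standard Gaussian vectors with correlation $\varrho\in[0,1]$ both lie in $E$ with probability at most $p^{2/(1+\varrho)}$. If $\pi$ and $\pi'$ agree in $j$ places, then $\varrho=j/n$, and this bound is at most $p^{2-2j/n}\le p^2e^j$. For independent uniform $\pi,\pi'$ we have $\mathbb Ee^j\le e^{e-1}<6$. By the second moment method, some $g_\pi$ lies in $E$ with probability at least $1/6$.

Since $n^2\delta\le1/12$, with probability at least $1/12$ this happens and all the $g_{ij}$ satisfy $R_B(g_{ij})\le R$. In that case $g_\pi\cdot y\le u/2$ on $B_\tau$. So $B_\tau\subset B^{(g_\pi,u)}$, and $h(B)-h(B_\tau)>\lambda$. Now (3) gives $\lambda/12\le2n^2R/s=32n^3b/u$, which proves (8).

Apply (8), and its mirror image for negative thresholds, at the points $u_i=2^{-i}R$ down to the first one below $\delta b$. There are at most $C\ell$ of them. On each half-line, $\Gamma_B(g,u)$ is non-increasing in $|u|$, and it vanishes for $|u|>R_B(g)$. Hence, outside a set of directions of measure $C\ell\delta$,
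$$R_T(g)\ge b\qquad\text{and}\qquad\int_{|u|\ge\delta b}\Gamma_B(g,u)\,du\le C\ell^4b.$$

Call a cut of $T$ exceptional if its direction lies in that set or if $|u|<\delta b$. By (4), the other cuts contribute at most $C_1\ell^4$ to $\gamma_T(g)$. Exceptional cuts have probability at most $C\ell\delta$. By (6), they contribute at most $Cd^2\sqrt{\ell\delta}\le Cd^{-17}$ to $\mathbb E\gamma_T(g)$. $\square$

For the next two lemmas, run the chain from $A$ until the first time $\tau$ with $r(A_\tau)\le\delta\,r(A)$. By Lemma 8(ii), $\mathbb E\tau\le Cd^{3/2}\ell\le Cd^2$. Let $D_t=A_{t-1}\setminus A_t$ be the set discarded at step $t$. For a fixed cut $\chi$, put
$$w(\chi)=\mathbb E\,\#\{t\in[\tau]:D_t\cap A^\chi=\emptyset\}.$$
This counts the steps that discard only points which $\chi$ would have removed.

**Lemma 12.** *If $\xi>\delta\,r(A)$, then $\Gamma_A(\chi)\le C_1\ell^4w(\chi)+Cd^{-15}$.*

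*Proof.* Let $T_t=A_t\cap A^\chi$. Then $T_0=A^\chi$ and $T_\tau=A_\tau$. Writing $\mathcal F_t$ for the history of the chain, (3) gives
$$\Gamma_A(\chi)=\mathbb E\sum_{t<\tau}\Big(1-\mathbb E\big[h(T_t)-h(T_{t+1})\mid\mathcal F_t\big]\Big).$$
Given the next direction $g'$, the next cut leaves $T_t$ intact with probability
$$q_t(g')=1-R_{T_t}(g')/R_{A_t}(g').$$
This is exactly the event $D_{t+1}\cap A^\chi=\emptyset$. Otherwise the threshold is uniform in $I_{T_t}(g')$.

If $\#T_t\ge2$, then $\mathbb E\gamma_{T_t}=1$, so the summand equals $\mathbb E_{g'}[\gamma_{T_t}(g')q_t(g')]$. By Lemma 11 it is at most $C_1\ell^4\,\mathbb E_{g'}q_t(g')+Cd^{-17}$. If $T_t=\{0\}$, the summand and $q_t$ both equal $1$, and the same bound holds for $C_1$ large. Sum over $t<\tau$. $\square$

Call a nonempty set $D$ *narrow* if $\mathbb P(g\cdot y>0\text{ for all }y\in D)\ge\delta$.

**Lemma 13.** *The expected number of $t\in[\tau]$ for which $D_t$ is narrow is at most $C\sqrt d\,\ell^3$.*

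*Proof.* Divide the time before $\tau$ into phases. A phase that starts at a state with quantile $b$ ends when $b(A_t)<b/2$. By (7), every phase has $\delta^2r(A)<b\le4\sqrt d\,r(A)$, so there are at most $C\ell$ phases.

Within a phase, a cut $(g,u)$ of $A_t$ has $R_{A_t}(g)<b/2$ or $|u|<\delta b$ with probability at most $5\delta$. Over all the phases, such cuts contribute at most $5\delta\,\mathbb E\tau\le C$. The other cuts have density at most $2/b$ with respect to Gaussian measure times Lebesgue measure.

Fix a phase. By Lemma 10, the steps before $W(A_t)\le2b$ contribute at most $C\ell^{5/2}$. For the later steps, fix a possible cut $\chi'=(g,u)$ and follow the decreasing sets $A_t\setminus A_t^{\chi'}$. Their points have norm at least $|u|/|g|$, so the sets are empty unless $|u|\le3b|g|$.

At the first time that this set is narrow, (5) shows that its parameter $\omega$ in Lemma 8(i) is at most $\sqrt n$. It then becomes empty within expected time $C\ell b|g|/|u|$. By Fubini's theorem, the later steps of the phase contribute at most
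$$\frac2b\,\mathbb E_g\int_{\delta b\le|u|\le3b|g|}\frac{C\ell b|g|}{|u|}\,du\le C\sqrt d\,\ell^2.$$
Sum over the phases and use $\ell^{1/2}\le C\sqrt d$. $\square$

**Theorem 14.** *For the oblique rule, Hypothesis 1 holds with $V=C\sqrt d\,\ell^7$ and $L=Cd^{3/2}$. Consequently, for every finite $S\subset\mathbb R^d$,*
$$\operatorname{Var}H_x\le C\sqrt d\,\ell^7\,h_x\qquad\text{for all }x\in S.$$
*For $\varepsilon,\beta\in(0,1)$, the forest is $\varepsilon$-accurate with probability at least $1-\beta$ whenever*
$$K\ge C\Big(\frac{d^{3/2}}\varepsilon+\frac{\sqrt d\,\ell^7+\log(2/\beta)}{\varepsilon^2}\Big).$$

*Proof.* Let $\chi=(g,u)$ be a random cut of $A$, independent of the chain used to define $w$. If $D_t\cap A^\chi=\emptyset$, then $g\cdot y$ has a constant strict sign on $D_t$. For a set $D_t$ that is not narrow, this has probability at most $2\delta$ over $g$. By Lemma 13,
$$w(\chi)\le C\sqrt d\,\ell^3+w'(g),\qquad\text{where }w'\geq0\text{ and }\mathbb Ew'(g)\le2\delta\,\mathbb E\tau.$$
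Lemmas 9 and 12 now give, for $\lambda_0=C\sqrt d\,\ell^7$,
$$\mathbb P(\Gamma_A>\lambda_0)\le\mathbb P(\xi\le\delta\,r(A))+\mathbb P(w'(g)>1)\le Cd^{-19}.$$
Take the constant in $L$ large, so that $\lambda_0\le L$. Using $\mathbb E\Gamma_A=1$, Cauchy–Schwarz and (6),
$$\mathbb E\big[\Gamma_A^2e^{\Gamma_A/L}\big]\le e\lambda_0+C(d^7d^{-19})^{1/2}\le C\sqrt d\,\ell^7.$$
Enlarge $L$ if necessary so that $V\le L$, and apply Lemma 2 and Theorem 3. $\square$

## 5. The Quality of the Bounds

In this section $H$ is the height of $0$ in a set $A$, with mean $h$ and variance $\sigma^2$, and $\bar H$ is the average of $K$ copies of $H$. We first show how to turn a rare error at one point into a likely error at some point.

**Lemma 15.** *Let $m\ge1$ be an integer, and suppose that*
$$\mathbb P\big(|\bar H-h|>\varepsilon(m+h)\big)\ge2^{1-m}.\tag{9}$$
*Then, for the same rule, there is a set of $2^m\#A$ points on which $K$ trees are $\varepsilon$-accurate with probability less than $1/2$.*

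*Proof.* Let $a=(1,\dots,1)$ and $\eta>0$. For $\pi\in\{0,1\}^m$ put $z_\pi=\sum_i\pi_i\eta^ia$, and let
$$S=\bigcup_\pi\,(z_\pi+\eta^{m+1}A).$$
As $\eta\to0$, with probability tending to one, the first $m$ levels of a tree separate the copies of $A$ according to the successive digits of $\pi$. The subtrees below are then independent isolation trees on these copies.

Both rules are invariant under translations and dilations. So the heights of the points $z_\pi$ converge in law to $2^m$ independent copies of $m+H$. The heights are bounded, so their means converge too. The upper limit of the probability of accuracy is therefore at most $(1-2^{1-m})^{2^m}\le e^{-2}$. $\square$

**Lemma 16.** *Suppose that $\sigma>0$ and $\mathbb E(H-h)^4\le\kappa\sigma^4$, with $\kappa\ge3$. Put $m=\lceil h+\log_2(16\kappa)\rceil+1$. Then (9) holds whenever*
$$\varepsilon\le\frac{c\,\sigma}{m\sqrt\kappa}\qquad\text{and}\qquad K\le\frac{c\,\sigma^2}{\varepsilon^2\,m\,\kappa\log\kappa}.$$

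*Proof.* A sum $Z$ of $k$ independent copies of $H-h$ has $\mathbb EZ^2=k\sigma^2$ and $\mathbb EZ^4\le\kappa k^2\sigma^4$. By Hölder's inequality, $\mathbb EZ_+=\frac12\mathbb E|Z|\ge\frac\sigma2\sqrt{k/\kappa}$. The Paley–Zygmund inequality then gives
$$\mathbb P\big(Z\ge\tfrac\sigma4\sqrt{k/\kappa}\big)\ge1/(16\kappa).$$

Let $j=\min\{K,\lfloor(m-1)/\log_2(16\kappa)\rfloor\}$. Split the trees into $j$ groups, each of size at least $K/(2j)$, and apply this bound to every group. With probability at least $(16\kappa)^{-j}\ge2^{1-m}$,
$$\bar H-h\ge\sigma\sqrt{j/(32\kappa K)}.$$
Under the stated conditions the right side exceeds $2m\varepsilon\geq\varepsilon(m+h)$. $\square$

### 5.1. Axis-Parallel Trees

**Theorem 17.** *For $d\ge1$, $\varepsilon\le c$ and $N\ge C$,*
$$K_{\rm axis}(d,\varepsilon,N)\ge c\,\varepsilon^{-2}\min\{d,\log N\}.$$
*In every dimension there are sets with $\sigma^2\ge c\,d\,h$.*

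*Proof.* For $A=\{0,a,2a\}$ with $a=(1,\dots,1)$, the height is uniform on $\{1,2\}$. Lemmas 15 and 16 give the lower bound $c/\varepsilon^2$, and they do so for both rules. We may therefore assume that $M=\lfloor\min\{d,c\log N\}\rfloor$ is at least $4$.

Let $A=\{0,y_1,\dots,y_M\}$, where the first $\lceil d/M\rceil$ coordinates of $y_i$ equal $1+i\eta$ and the others equal $\eta^i$. Let $\eta\to0$. With probability tending to one, a cut in one of the first coordinates isolates $0$ at once, and any other cut removes exactly one point.

Thus $H$ converges in law to $\min\{G,M\}$, where $G$ is geometric with success probability between $1/M$ and $2/M$. Both $\{G\le M/2\}$ and $\{G\ge M\}$ have probability at least $c$. For small $\eta$ we get $\sigma\ge cM$, and since $H\le M$ we may take $\kappa\le C$ and $m\le CM$.

Lemma 16 applies for $\varepsilon\le c$ and $K\le cM/\varepsilon^2$. The set given by Lemma 15 has $2^m(M+1)\le N$ points if the constant in $M$ is small. The choice $M=d$ proves the claim about the variance. $\square$

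Theorems 5 and 17 prove (1).

### 5.2. Oblique Trees

**Lemma 18.** *There is an absolute constant $d_0$ such that, for all $k\ge d\ge d_0$, some set $A\subset\mathbb R^d$ satisfies the following under the oblique rule.*

- *(i) $ckd^{3/2}\le h\le Ckd^{3/2}$.*
- *(ii) $\mathbb P(H=1)\ge c_d2^{-k}$, where $c_d>0$ depends only on $d$.*
- *(iii) $\sigma^2\ge c\sqrt{d/\ell}\;h$.*

*Proof.* Let $\eta=e^{-2d}/(2\sqrt d)$ and $Q=\eta\mathbb Z^d\cap[-1,1]^d$. Choose a unit vector $\nu$ orthogonal to no nonzero point of $Q$, and put
$$P=\{z\in Q:\nu\cdot z>0\},\qquad A=\{0\}\cup\bigcup_{i=1}^k2^{-i}P.$$

(i) The radius can be halved at most $Ck$ times before absorption, so Lemma 8(ii) gives the upper bound.

For the lower bound, let $\theta_t$ be the unit normal of the $t$-th cut and $\xi_t$ its distance to $0$. With $\theta$ uniform on the sphere, put
$$a_t=\mathbb E_\theta\big[2/R_{A_t}(\theta)\big],\qquad\Theta_t=a_0+\dots+a_t.$$
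Given the past, $\xi_{t+1}$ has density at most $a_t$. Note that $a_H=\infty$.

Fix a scale $s=2^{-i}$ with $i\in[k]$. Let $\psi(z)=-\log\mathbb P(|g\cdot e_1|<z)$, whose integral $J$ over $(0,\infty)$ is finite. Define
$$\mathcal K_t=\{z\in[-1,1]^d:|\theta_j\cdot z|<\xi_j/s\text{ for }j\le t\},\qquad\Phi_t=\sum_{j\le t}\psi(\xi_j/s).$$
We claim that
$$\Phi_t\le d\ \Longrightarrow\ a_t\le C/(s\sqrt d).\tag{10}$$

By Šidák's inequality [17], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So if $\Phi_t\le d$, then $\mathcal K_t$ has Gaussian measure, and hence volume, at least $e^{-2d}$. Each of its defining slabs then has half-width greater than $e^{-2d}$.

By convexity, the ball of radius $e^{-2d}/2=\eta\sqrt d$ around any point of $\frac12\mathcal K_t$ lies in $\mathcal K_t$. Therefore $\frac12\mathcal K_t$ lies in the convex hull of $\mathcal K_t\cap Q$. For every $z\in\mathcal K_t\cap Q$, one of the points $\pm sz$ belongs to $A_t$. Thus $R_{A_t}(\theta)\ge\frac s2\,p(\theta)$, where $p$ is the support function of $\mathcal K_t$.

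Let $\mathcal B$ be the unit ball. The Blaschke–Santaló inequality [15] states that $\operatorname{vol}\mathcal K\cdot\operatorname{vol}\mathcal K^\circ\le(\operatorname{vol}\mathcal B)^2$ for a symmetric convex body $\mathcal K$ with polar $\mathcal K^\circ$. Hence
$$\mathbb E_\theta\,p^{-1}\le(\mathbb E_\theta\,p^{-d})^{1/d}=\Big(\frac{\operatorname{vol}\mathcal K_t^\circ}{\operatorname{vol}\mathcal B}\Big)^{1/d}\le\Big(\frac{\operatorname{vol}\mathcal B}{\operatorname{vol}\mathcal K_t}\Big)^{1/d}\le\frac C{\sqrt d},$$
which proves (10).

Let $\Theta^*=d/(2Js)$, and let $\zeta\le H$ be the first $t$ with $\Theta_t>\Theta^*$. Then
$$\mathbb E\Phi_\zeta\le Js\,\mathbb E\sum_{t<\zeta}a_t\le d/2.$$
So with probability at least $1/2$, (10) applies at all times $t\le\zeta$. On this event at least $cd^{3/2}-1$ times $t<H$ satisfy $\Theta_t\in(\Theta^*/2,\Theta^*]$. These intervals are disjoint for different scales. Summing the expectations over the $k$ scales gives the lower bound.

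(ii) On a neighborhood of $\nu$ in the sphere, $\min_{z\in P}\theta\cdot z\ge b_d$ for some $b_d>0$. A first cut with such a normal and a threshold in $(0,2^{-k}b_d)$ isolates $0$. Since $R_A(\theta)\le\sqrt d$, this has probability at least $c_d2^{-k}$.

(iii) Call a state $B\neq\{0\}$ *broad* if $W(B)\ge\alpha\sqrt d\,r(B)$. From any other state, the radius is halved in expected time at most $C\alpha^3d^{3/2}$ by Lemma 8(ii). There are at most $Ck$ halvings. By (i), we can fix an absolute $\alpha>0$ so that the chain spends expected time at least $h/2$ in broad states.

Let $B$ be broad, with radius $r$. Apply Lemma 12 to $B$ and to the cuts with $|u|\ge\sqrt n\,r$. For such a cut, $D_t\cap B^\chi=\emptyset$ forces $|g\cdot y|\ge\sqrt n\,r$ on $D_t$, which has probability at most $2\delta$ over $g$. Treating the cuts with $\xi\le\delta r$ by Lemma 9, we obtain for $d\ge d_0$
$$\mathbb E\big[\Gamma_B\mathbf 1\{|u|\ge\sqrt n\,r\}\big]\le C\ell^4d^2\delta+Cd^{-15}+Cd^2(d\delta)^{1/4}\le\tfrac12.$$

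At least half of the mean gain therefore comes from the cuts with $|u|<\sqrt n\,r$. By Gaussian concentration, their probability is at most
$$\mathbb P\big(R_B(g)<W(B)/2\big)+\frac{4\sqrt n\,r}{W(B)}\le e^{-\alpha^2d/32}+\frac{4\sqrt n}{\alpha\sqrt d}\le C\sqrt{\ell/d}.$$
Cauchy–Schwarz gives $v(B)\ge c\sqrt{d/\ell}$. Since $v\ge1$ in every non-absorbed state, (3) proves (iii). $\square$

**Theorem 19.** *For $d\ge1$ and $\varepsilon\le c$,*
$$K_{\rm obl}(d,\varepsilon)\ge c\Big(\frac{d^{3/2}}\varepsilon+\frac{\sqrt d}{\ell^{16}\varepsilon^2}\Big).$$

*Proof.* For bounded $d$, use the three-point set from Theorem 17. Now let $d$ be large and take $A$ from Lemma 18.

*The first term.* Let $K\le c'd^{3/2}/\varepsilon$, with $c'$ a small constant, and put $j=\lceil8\varepsilon K\rceil\le K$. Consider the event that the first $j$ trees give height $1$ and the other heights sum to at most $(1+\varepsilon)(K-j)h$. By Lemma 18(ii) and Markov's inequality, its probability is at least $\frac\varepsilon2(c_d2^{-k})^j$. On this event, for large $k$,
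$$\bar H\le1+(1-7\varepsilon)h<(1-3\varepsilon)h.$$
Take $m=\lceil h\rceil\ge ckd^{3/2}$. For small $c'$ and large $k$, the above probability exceeds $2^{1-m}$. Thus (9) holds, and Lemma 15 shows that $K$ trees are not enough.

*The second term.* If $\varepsilon>c/(d\ell^8)$, the second term is at most a constant times the first. Otherwise take $k=d$. Then $h$ has order $d^{5/2}$, and $\sigma^2\ge cd^3/\sqrt\ell$. Theorem 14 and Lemma 2(ii), applied to a single tree, give
$$\mathbb E(H-h)^4\le C(V^2h^2+L^4)\le Cd^6\ell^{14}.$$
So Lemma 16 applies with $\kappa=C\ell^{15}$ and $m\le Cd^{5/2}$. It gives (9) for all $K\le c\sqrt d/(\ell^{16}\varepsilon^2)$, and Lemma 15 finishes the proof. $\square$

Theorems 14 and 19 prove (2).

## 6. Conclusions and Final Discussion

Table 1 compares the two rules in the worst case over all finite data sets.

| Feature | Axis-parallel | Oblique |
|---|---|---|
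| Largest ratio $\operatorname{Var}H_x/\mathbb EH_x$ | $\Theta(d)$ | $\tilde\Theta(\sqrt d)$ |
| Trees for a fixed small accuracy | $\Theta(d)$ | $\Theta(d^{3/2})$ |
| Trees for accuracy $\varepsilon$ | $\Theta(d/\varepsilon^2)$ | $\Theta(d^{3/2}/\varepsilon)+\tilde\Theta(\sqrt d/\varepsilon^2)$ |

*Table 1. The symbol $\tilde\Theta$ hides powers of $\log d$ only.*

- (i) The number of trees **need not grow with the data**, even when every point is to be scored accurately. On sets of at most $N$ points, the exact order for axis-parallel trees is $\min\{d,\log N\}/\varepsilon^2$.
- (ii) The variance inequality of [11] holds in **every dimension**, with a factor of the optimal order $d$. For fixed dimension and relative accuracy, the cost $O(N\log N)$ holds with no hypothesis on the data.
- (iii) In the worst case, oblique trees have a **smaller variance but larger rare deviations**. For large $d$ they need more trees than axis-parallel ones at a fixed accuracy, and fewer once $\varepsilon\ll d^{-1/2}$.

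The following points remain open.

- (iv) The correct power of $\log d$ in the second term of (2) is not determined, and no constant has been optimized.
- (v) As in [11], our trees are fully grown on the points being scored. Subsampling, height limits, new query points and the bounding-box thresholds of [6] are not covered.
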